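# Lower bounds for penalty-based lift-and-project via local minimizers on integer grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constructions of Zuluaga, Vera and Peña turn a description of the degree-$m$ polynomials that are positive on a compact set $D$ into one for $D\cap V$, where $V$ is a variety. For the grid $V=\{0,\dots,k-1\}^n$, a single penalty polynomial does this when $m\ge 2k$. We study what happens below that degree, for fixed $k$ and large $n$.

We prove that a polynomial of degree less than $2k$ has nondegenerate local minimizers at only an exponentially small fraction of the grid. For arbitrary strict local minimizers and degree $k<m<2k$, the fraction is at most $\exp(-cn^{\beta})$, where $\beta=2^{k+1-m}$. Hence every construction that uses fixed penalties of degree below $2k$, and works for all $D$, needs superpolynomially many copies of the given description. For ternary variables and quartic polynomials it needs exponentially many, although $O(n\,1.5^n)$ suffice. We also give exponential lower bounds for arbitrary deterministic oracle algorithms. These hold for the grid when the oracle has limited accuracy, and for a small perturbation of the grid when the oracle is exact.

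## 1 Introduction

This work relates a question about lift-and-project procedures to a counting problem in real algebraic geometry.

The question comes from Zuluaga, Vera and Peña [15], who extended the procedure of Balas, Ceria and Cornuéjols [2] to cones of polynomials. They start from a cone $K$ that describes the polynomials of degree at most $m$ that are positive on a compact set $D$, and they build the corresponding cone for $D\cap V$. If $V$ is defined by equations of degree $k$ and $m\ge 2k$, one copy of $K$ is enough, because the sum of the squared equations serves as a penalty [15, Cor. 1]. For smaller $m$ they branch on each variable. This takes $2^n$ copies of $K$ for binary variables and $3^n$ for ternary variables [15, Thms. 6 and 9].

Branching on every value is wasteful in general. A quartic penalty can vanish at $2^n$ points of the ternary grid and nowhere else, so far fewer than $3^n$ penalties cover the grid. Could polynomially many penalties of degree $2k-1$ be enough? The zeros of a penalty are strict local minimizers, so we are led to ask how many points of $\{0,\dots,k-1\}^n$ can be strict local minimizers of one polynomial of degree $m<2k$.

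Counting the zeros of non-negative polynomials is a classical subject; see Choi, Lam and Reznick [4]. The bounds known to us say little about this case.

- Bézout's bound $(m-1)^n$ is vacuous once $m>k$.
- The multiplicity version of the Schwartz–Zippel lemma [5] bounds the fraction of zeros only by $m/(2k)$.
- No line contains $k$ strict local minimizers, so the density Hales–Jewett theorem [8] shows that their fraction tends to zero. For $k\ge3$ this reasoning cannot go below order $n^{-1/2}$, since some sphere contains that fraction of the grid.

The sign of the Hessian must also be used. If $P'(t)=t(t-1)\cdots(t-k+1)$, then $\sum_iP(x_i)$ has degree $k+1$ and a nondegenerate critical point at every grid point. A fraction of order $n^{-1/2}$ of these points share one critical value, as in Chmutov's constructions of hypersurfaces with many nodes [3].

Our main results are as follows. For $m<2k$, the fraction of grid points that are local minimizers with positive definite Hessian is at most $e^{-\gamma n}$, where $\gamma=(2k)^{2-2k}$ (Theorem 4). For $k<m<2k$ and large $n$, the fraction that are strict local minimizers is at most $\exp(-cn^\beta)$, where $\beta=2^{k+1-m}$ and $c>0$ depends on $k$ (Theorem 5). Thus the number of fixed penalties needed jumps from one to a superpolynomial quantity as soon as the degree drops below $2k$. The new ingredient is an identity that links the Hessians along the middle layer of a parallelepiped to the gradients at its other vertices.

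The paper is organized as follows. Section 2 defines penalty schemes and gives upper bounds. Section 3 treats nondegenerate minimizers, and Section 4 treats strict minimizers. Section 5 draws the consequences for penalty schemes. Section 6 gives lower bounds for adaptive algorithms, either with an inexact oracle or on a perturbed grid, and states what remains open.

## 2 Preliminaries

### 2.1 Problems and notation

We use the notation of [15]. The space of real polynomials in $n$ variables of degree at most $m$ is $\mathcal H_{n,m}$. Its members that are non-negative on $S$ form $\mathcal P_{n,m}(S)$, and those that are positive on $S$ form $\mathcal P^o_{n,m}(S)$. The relation $K\approx\mathcal P_{n,m}(S)$ means $\mathcal P^o_{n,m}(S)\subseteq K\subseteq\mathcal P_{n,m}(S)$. A local minimizer is *nondegenerate* if its Hessian is positive definite.

**Blanket Assumption:** $k\ge2$ is a fixed integer, and
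$$A=\{0,\dots,k-1\},\qquad G=A^n,\qquad B=[-1,k]^n,\qquad \gamma=(2k)^{2-2k}.$$

The grid $G$ is the variety defined by $g(x_1)=\dots=g(x_n)=0$, where $g(t)=\prod_{a\in A}(t-a)$. It lies in the interior of the box $B$. For $k=3$ it is a translate of the variety $\{-1,0,1\}^n$ arising in [15, Sec. 4.3].

### 2.2 Penalty schemes

Given $f_1,\dots,f_N\in\mathcal H_{n,m}$ and $K\subseteq\mathcal H_{n,m}$, put
$$\mathcal T(K)=\{p\in\mathcal H_{n,m}:\ \exists\,c_1,\dots,c_N\ge0\ \text{ s.t. }\ p+c_lf_l\in K,\ l=1,\dots,N\}.$$
A conic description of $K$ yields one of $\mathcal T(K)$ that contains $N$ copies of it. We call $f_1,\dots,f_N$ a *penalty scheme of degree $m$ with $N$ branches* if $\mathcal T(K)\approx\mathcal P_{n,m}(D\cap G)$ whenever $D\subseteq B$ is compact and $K\approx\mathcal P_{n,m}(D)$.

**Lemma 1** *The polynomials $f_1,\dots,f_N$ form a penalty scheme if and only if they are non-negative on $B$ and the union of their zero sets in $B$ is $G$.*

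*Proof.* Suppose they form a scheme, and take $D=\{x\}$ and $K=\mathcal P_{n,m}(D)$. The constant $-1$ lies in $\mathcal T(K)$ exactly when all $f_l(x)$ are positive. This must happen exactly when $x\notin G$. The stated conditions follow by continuity.

Conversely, assume the conditions. If $p\in\mathcal T(K)$ and $x\in D\cap G$, then $f_l(x)=0$ for some $l$, so $p(x)\ge0$. If $p>0$ on $D\cap G$, then each $f_l$ is positive on the compact set $\{x\in D:p(x)\le0\}$. Hence $p+cf_l>0$ on $D$ for large $c$. □

**Example 1** The single penalty $\sum_ig(x_i)^2$ is a scheme of degree $2k$; it underlies [15, Cor. 1]. The penalties $\|x-z\|^2$, $z\in G$, form a scheme of degree 2 with $k^n$ branches; they correspond to branching on every variable.

**Example 2** Let $2\le m<2k$ and $j=\lfloor m/2\rfloor$. For $j$-element sets $A_i\subseteq A$, the polynomial $\sum_i\prod_{a\in A_i}(x_i-a)^2$ vanishes exactly on $A_1\times\dots\times A_n$. A uniformly random such product contains a given grid point with probability $(j/k)^n$. By the union bound, some family of $\lceil (k/j)^n\,n\ln k\rceil$ products covers $G$. This gives a scheme of degree $m$ with that many branches.

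The next example shows that a penalty of degree $2k-1$ can have more than $(k-1)^n$ nondegenerate zeros in the grid.

**Example 3** Let $k=3$, and translate the grid to $\{-1,0,1\}^n$. In two variables put $Q=x_1^2-x_1x_2+x_2^2$ and $q=Q-1$. The ellipse $q=0$ contains the five-point set $S=\{\pm(1,1),\pm(1,0),(0,1)\}$. For $v\in S$, the polynomial $\ell_v(x)=Q(x-v)-q(x)$ is affine. Choose a quadratic $b$ with $b(v)=\prod_{w\ne v}\ell_w(v)$ for all $v\in S$, and put
$$f=\prod_{v\in S}\ell_v+bq+Lq^2 .$$
On the ellipse, $f=\prod_vQ(x-v)$. Also $\nabla f(v)=0$, because $\nabla\ell_v(v)=-\nabla q(v)$. For large $L$, the Hessian of $f$ is therefore positive definite on $S$, and by compactness $f$ is positive on the rest of the box. For even $n$, adding copies of $f$ in disjoint pairs of variables gives a quintic with $5^{n/2}$ nondegenerate zeros.

The set $S'=\{(0,0),(1,1),(1,-1),(-1,0)\}$ is an intersection of two conics, so it is the zero set of a non-negative quartic. Choose $S$ or $S'$ with equal probability and apply a random symmetry of the square. Each of the nine grid points is then covered with probability $1/2$. As in Example 2, we obtain a scheme of degree 5 with $O(n2^{n/2})$ branches.

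### 2.3 Tools from algebraic geometry

We use the following published results.

**(T1)** [7, §12.3 and Cor. 12.4] For $n$ polynomial equations in $n$ complex unknowns, the multiplicities of the isolated solutions add up to at most the product of the degrees. The multiplicity of an isolated solution is at least the product of the orders to which the equations vanish there.

**(T2)** [12] Consider $n+n'$ equations in $(x,y)\in\mathbb C^n\times\mathbb C^{n'}$, where the $i$-th has degree at most $a_i$ in $x$ and at most $b_i$ in $y$. The number of isolated solutions is at most the coefficient of $u^nv^{n'}$ in $\prod_i(a_iu+b_iv)$.

**(T3)** (Kazhdan, Lampert and Polishchuk [11, Thm. 1.4]) Let $F$ be a complex form of degree $e\ge2$ whose critical locus $\{\nabla F=0\}\subseteq\mathbb C^n$ has codimension at most $c$. Then $F$ is a sum of at most $(e-1)c$ products of two forms of positive degree.

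If $F$ in (T3) is real, taking real parts writes it as a sum of at most $2(e-1)c$ such products with real factors.

## 3 Nondegenerate minimizers on the grid

Put $d=2k-2$ and $\Omega=\{0,1\}^d$. A *cube* is an affine map $C:\mathbb R^d\to\mathbb R^n$, not necessarily injective. It *lies in* $Z$ if $C(\Omega)\subseteq Z$. Define
$$h(\omega)=\omega_1+\dots+\omega_{k-1}-\omega_k-\dots-\omega_d,\qquad \Omega_0=\{\omega\in\Omega:h(\omega)=0\}.$$
Then $0\in\Omega_0$, and the weight $|\omega|=\sum_l\omega_l$ is even on $\Omega_0$. For $\tau\in\mathbb R^n$, the cubes $C$ and $C+h\tau$ agree on $\Omega_0$. We write $\partial_\tau$ for the derivative in the direction $\tau$.

**Lemma 2** *For every $p\in\mathcal H_{n,2k-1}$, every cube $C$ and every $\tau\in\mathbb R^n$,*
$$\sum_{\omega\in\Omega_0}\partial_\tau^2p(C(\omega))=-\sum_{\omega\in\Omega\setminus\Omega_0}(-1)^{|\omega|}\,\frac{\partial_\tau p(C(\omega)+h(\omega)\tau)-\partial_\tau p(C(\omega))}{h(\omega)}.\tag{1}$$

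*Proof.* The quotient $\Phi(x,t)=(\partial_\tau p(x+t\tau)-\partial_\tau p(x))/t$ is a polynomial in $(x,t)$ of total degree at most $d-1$, and $\Phi(x,0)=\partial^2_\tau p(x)$. So $\Phi(C(\omega),h(\omega))$ has degree at most $d-1$ in $\omega$. Each of its monomials omits one of the $d$ variables, and hence
$$\sum_{\omega\in\Omega}(-1)^{|\omega|}\Phi(C(\omega),h(\omega))=0 .$$
Separating the terms with $h(\omega)=0$ gives (1). □

If both $C$ and $C+h\tau$ lie in the set of local minimizers of $p$, the right side of (1) vanishes, while every term on the left is non-negative. This forces the Hessian at $C(0)$ to annihilate $\tau$. We next show that large subsets of the grid contain such pairs of cubes. The lower bound in the proof is the usual iterated Cauchy–Schwarz count of parallelepipeds, as in [9].

**Lemma 3** *Let $Z\subseteq G$ and $0\le r\le n$. Suppose each $z\in Z$ has a set $J(z)$ of $r$ coordinates with the following property: there is no cube $C$ with $C(0)=z$ and non-zero $\tau\in\{0,\pm1\}^n$ supported on $J(z)$ such that $C$ and $C+h\tau$ both lie in $Z$. Then $|Z|\le e^{-\gamma r}k^n$.*

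*Proof.* We define a random cube and estimate, from both sides, the probability that it lies in $Z$.

*The random cube.* First consider one coordinate. For integers $u_1,\dots,u_j$, let
$$A(u_1,\dots,u_j)=\Big\{x\in\mathbb Z:\ x+\sum_l\omega_lu_l\in A\ \text{ for all }\omega\in\{0,1\}^j\Big\}.$$
For $j=0$ this set is $A$. Draw $x$ uniformly from $A$. For $j=0,\dots,d-1$, draw $x'$ uniformly from $A(u_1,\dots,u_j)$ and set $u_{j+1}=x'-x$.

The possible outcomes after $j$ steps are the tuples with $x\in A(u_1,\dots,u_j)$. Each has probability
$$\frac1k\prod_{l=0}^{j-1}\frac1{|A(u_1,\dots,u_l)|}.\tag{2}$$
This does not depend on $x$. So, given $u_1,\dots,u_j$, the point $x$ is uniform on $A(u_1,\dots,u_j)$.

Run this process independently in the $n$ coordinates. We obtain vectors $x,u_1,\dots,u_d$ and a cube $C(\omega)=x+\sum_l\omega_lu_l$ lying in $G$.

*Lower bound.* Let $P_j$ be the probability that $x+\sum_{l\le j}\omega_lu_l\in Z$ for all $\omega\in\{0,1\}^j$. Given $u_1,\dots,u_j$, the vectors $x$ and $x+u_{j+1}$ are independent and identically distributed. By Cauchy–Schwarz, $P_{j+1}\ge P_j^2$. Therefore
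$$P_d\ge(|Z|/k^n)^{2^d}.\tag{3}$$

*Upper bound.* For $a\in A$, let $h_a$ be the sum of $a$ of the positive terms of $h$ and $k-1-a$ of its negative terms. Put $y_a=a-h_a$. Both $y_a$ and $y_a+h$ consist of the constant $a$, of $a$ variables with coefficient $-1$, and of $k-1-a$ variables with coefficient $+1$. So they are distinct affine functions that map $\Omega$ into $A$ and $0$ to $a$.

Condition on $C(0)=z\in Z$. The coordinate functions $C_i$ remain independent. By (2), $C_i$ equals each of $y_{z_i}$ and $y_{z_i}+h$ with probability at least $k^{-d}$.

Call two outcomes equivalent if one is obtained from the other by interchanging $y_{z_i}$ and $y_{z_i}+h$ in some coordinates $i\in J(z)$. Equivalent cubes differ by $h\tau$, with $\tau\in\{0,\pm1\}^n$ supported on $J(z)$. By hypothesis, each class contains at most one cube lying in $Z$.

The conditional probability that $C$ lies in $Z$ is thus at most the sum, over all classes, of the largest probability in the class. This sum factors over the coordinates. A coordinate outside $J(z)$ contributes 1. A coordinate $i\in J(z)$ contributes 1 minus the smaller of the probabilities of $y_{z_i}$ and $y_{z_i}+h$. Hence
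$$P_d\le(1-k^{-d})^r\le e^{-rk^{-d}}.$$
Together with (3), this gives the claim, since $\gamma=(2k)^{-d}$. □

**Theorem 4 (nondegenerate minimizers)** *Let $p\in\mathcal H_{n,2k-1}$ and $0\le r\le n$. At most $e^{-\gamma r}k^n$ points $z\in G$ satisfy*
$$\nabla p(z)=0,\qquad\nabla^2p(z)\succeq0,\qquad\operatorname{rank}\nabla^2p(z)\ge r .$$
*In particular, $p$ has at most $e^{-\gamma n}k^n$ nondegenerate local minimizers in $G$.*

*Proof.* Let $Z$ be the set of these points, and let $J(z)$ index $r$ linearly independent columns of $\nabla^2p(z)$. Suppose $C$ and $C+h\tau$ lie in $Z$ and $C(0)=z$. By (1), $\tau^{\mathrm T}\nabla^2p(z)\tau=0$, and so $\nabla^2p(z)\tau=0$. If $\tau$ is supported on $J(z)$, this forces $\tau=0$. Now apply Lemma 3. □

## 4 Removing the nondegeneracy assumption

A penalty may have singular Hessians at its zeros. The next theorem covers this case, with a weaker exponent when $m\ge k+2$.

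**Theorem 5 (strict minimizers)** *Let $k+1\le m\le2k-1$ and $\beta=2^{k+1-m}$. There are $c>0$ and $n_0$, depending only on $k$, such that for $n\ge n_0$ every $p\in\mathcal H_{n,m}$ has at most $\exp(-cn^\beta)\,k^n$ strict local minimizers in $G$.*

Throughout this section $m$, $\beta$ and $p$ are as in the theorem. Let $X=\{x\in\mathbb C^n:\nabla p(x)=0\}$, and let $\dim_zX$ be the largest dimension of a component of $X$ through $z$. We treat separately the points where $X$ has large and small codimension.

### 4.1 Critical loci of large codimension

**Lemma 6** *Let $1\le r\le s\le n$. At most $2^r(1-1/k)^sk^n$ points $z\in G\cap X$ satisfy both $\operatorname{rank}\nabla^2p(z)\le r$ and $\dim_zX\le n-s$.*

*Proof.* Let $Z$ be the set of these points. Form a system of $s$ generic linear combinations of the partial derivatives of $p$, followed by $n-s$ generic linear combinations of $g(x_1),\dots,g(x_n)$.

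At each $z\in Z$, every successive equation lowers the local dimension by one. For the first $s$ equations this holds because no irreducible variety through $z$ of dimension greater than $n-s$ lies in $X$. For the others it holds because $G$ is finite. Thus every $z\in Z$ is an isolated solution.

The linear parts at $z$ of the first $s$ equations span a space of dimension at most $r$. After an invertible linear recombination, which does not change the multiplicity, $s-r$ of them vanish to order at least two at $z$. By (T1),
$$2^{s-r}|Z|\le(2k-2)^sk^{n-s}.$$
This is the stated bound. □

### 4.2 Critical loci of small codimension

Here we express $p$, on a set containing the relevant points, through a few polynomials of low degree. Repeated splitting of forms into factors of lower degree goes back to Schmidt [14] and is central in Ananyan and Hochster [1]. The following version has polynomial bounds.

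**Lemma 7** *Let $s\ge1$ and $Y=\{z\in X\cap\mathbb R^n:\dim_zX\ge n-s\}$. There exist*

- *an integer $R\le C_ks^{1/\beta}$, where $C_k$ depends only on $k$,*
- *a map $\phi=(\phi_1,\dots,\phi_R)$ with $\phi_j\in\mathcal H_{n,k-1}$,*
- *a set $\Gamma\subseteq\mathbb R^R$ that contains $\phi(Y)$ and is defined by equations of degree at most $k$,*
- *a real polynomial $w(x,y)$ of degree at most $k$ in $x\in\mathbb R^n$ and at most $k$ in $y\in\mathbb R^R$,*

*such that $p(x)=w(x,\phi(x))$ whenever $\phi(x)\in\Gamma$.*

*Proof.* For $e=m,m-1,\dots,k$ we construct a map $\phi$ with $R$ components and a set $\Gamma$, as in the second and third items. We also construct a subspace $W\subseteq\mathcal H_{n,e}$ with $\dim W\le R+1$, and a polynomial map $y\mapsto w_y\in W$ of degree at most $m-e$, such that
$$p-w_y\in\langle\phi_1-y_1,\dots,\phi_R-y_R\rangle\qquad\text{for all }y\in\Gamma.\tag{4}$$
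For $e=m$, take $R=0$, $W=\mathbb Rp$ and $w_y=p$.

Suppose these objects are given for some $e>k$. Write $\bar w$ for the homogeneous part of degree $e$ of a polynomial $w\in W$. Fix $z\in Y$ and let $y=\phi(z)$. By (4),
$$p-w_y=\sum_j(\phi_j-y_j)\mu_j$$
for some polynomials $\mu_j$. The variety
$$X'=\{x\in X:\ \phi_j(x)=\phi_j(z),\ \mu_j(x)=\mu_j(z),\ j=1,\dots,R\}$$
has dimension at least $n-s-2R$ at $z$. Differentiating the identity shows that the gradient of $w_y+\sum_j\mu_j(z)\phi_j$ vanishes on $X'$.

This polynomial has degree at most $e$, and its part of degree $e$ is $\bar w_y$. So $\nabla\bar w_y$ vanishes on the cone over the points at infinity of $X'$, which has the same dimension as $X'$. By (T3), $\bar w_y$ is a sum of at most $4k(s+2R)$ products of two real forms of positive degree. In each product the smaller factor has degree at most $k-1$, because $e\le2k-1$. The other factor has degree at most $e-1$.

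Let $U$ be the span of the forms $\bar w_{\phi(z)}$, $z\in Y$. Choose a basis $F_1,\dots,F_t$ of $U$ among these forms, so that $t\le R+1$. Write $F_i=\sum_ja_{ij}b_{ij}$ as above, with $\deg a_{ij}\le k-1$. Choose linear functionals $\lambda_i$ on the forms of degree $e$ with $\lambda_i(F_l)=\delta_{il}$.

Append the $a_{ij}$ to $\phi$, with new coordinates $y_{ij}$, and put $y'=(y,(y_{ij}))$. Define
$$\Gamma'=\{y':\ y\in\Gamma,\ \bar w_y\in U\},\qquad w'_{y'}=w_y-\bar w_y+\sum_{i,j}\lambda_i(\bar w_y)\,y_{ij}\,b_{ij}.$$
The new equations of $\Gamma'$ have degree at most $m-e\le k$, and they hold on the image of $Y$. The map $y'\mapsto w'_{y'}$ has degree at most $m-e+1$. Its values lie in the subspace $W'\subseteq\mathcal H_{n,e-1}$ spanned by the $b_{ij}$ and by $\{w-\bar w:w\in W\}$. For $y'\in\Gamma'$,
$$w_y-w'_{y'}=\sum_{i,j}\lambda_i(\bar w_y)(a_{ij}-y_{ij})b_{ij},$$
so (4) is preserved. The new number $R'$ of components satisfies
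$$\dim W'\le R'+1,\qquad R'\le R+4k(R+1)(s+2R).$$

The first step gives $R\le4ks$, and each later step at most squares the bound, up to a factor depending on $k$. After $m-k$ steps, $R\le C_ks^{2^{m-k-1}}=C_ks^{1/\beta}$. Finally, put $w(x,y)=w_y(x)$ and evaluate (4) at $x$ with $y=\phi(x)$. □

**Lemma 8** *With $Y$ and $R$ as in Lemma 7, at most $(k-\frac12)^n(5k^2)^{2R}$ points of $G\cap Y$ are strict local minimizers of $p$.*

*Proof.* Around these minimizers $z$, choose disjoint closed balls on whose boundaries $p>p(z)$. Let $\Theta(y)$ be the sum of the squares of the equations of $\Gamma$, and put
$$\Psi(x,y)=w(x,y)+L\Theta(y),\qquad\psi(x)=\Psi(x,\phi(x)).$$
We have $\psi=p$ wherever $\Theta(\phi(x))=0$, and in particular at each $z$. By compactness, for large $L$ we have $\psi>\psi(z)$ on the boundary of each ball.

By Sard's theorem, $\nabla\psi$ has a regular value $\xi\in\mathbb R^n$ so small that $\psi(x)-\xi^{\mathrm T}x$ attains its minimum over each ball in the interior. At these points $\nabla\psi=\xi$ and $\nabla^2\psi$ is nonsingular. They therefore give distinct isolated complex solutions $(x,y,\nu)$ of the system
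$$\nabla_xw(x,y)+\sum_j\nu_j\nabla\phi_j(x)=\xi,\qquad y=\phi(x),\qquad\nu=\nabla_y\Psi(x,y).$$

The first $n$ equations have degree at most $k-1$ in $x$, and the other $2R$ have degree at most $k$ in $x$. All have degree at most $2k$ in $(y,\nu)$. By (T2), the number of balls is at most the coefficient of $u^nv^{2R}$ in
$$((k-1)u+2kv)^n(ku+2kv)^{2R}.$$
Evaluating at $u=1$, $v=1/(4k)$ bounds this coefficient by $(k-\frac12)^n(4k^2+2k)^{2R}$. Since $4k^2+2k\le5k^2$, the claim follows. □

*Proof of Theorem 5.* Let $r=\lfloor\epsilon n^\beta\rfloor$ and $s=2kr$. Choose $\epsilon=\epsilon(k)>0$ so small that $s\le n$ and that the integer $R$ of Lemma 7 satisfies $(5k^2)^{2R}\le e^{n/(4k)}$. This is possible because $R\le C_k(2k\epsilon)^{1/\beta}n$. For large $n$ we have $r\ge1$.

Each strict local minimizer $z\in G$ lies in $X$ and has a positive semidefinite Hessian. It belongs to at least one of three classes.

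1. The Hessian has rank at least $r$. By Theorem 4, this class has at most $e^{-\gamma r}k^n$ points.
2. The Hessian has rank less than $r$, and $\dim_zX\le n-s$. By Lemma 6, this class has at most $2^re^{-2r}k^n\le e^{-r}k^n$ points.
3. We have $\dim_zX>n-s$. By Lemma 8, this class has at most $e^{-n/(2k)}e^{n/(4k)}k^n=e^{-n/(4k)}k^n$ points.

Adding the three bounds proves the theorem. □

## 5 Penalty schemes revisited

**Corollary 1** *Consider a penalty scheme for $G$ of degree $m$ with $N$ branches.*

*(i) If $k+1\le m\le2k-1$ and $n\ge n_0$, then $N\ge\exp(cn^\beta)$, with $\beta$, $c$ and $n_0$ as in Theorem 5.*

*(ii) If $m\le2k-1$ and all zeros of the penalties in $B$ are nondegenerate, then $N\ge e^{\gamma n}$.*

*(iii) If $m\le3$, then $N\ge k^n$.*

*Proof.* By Lemma 1, the zeros of each penalty in $B$ are strict local minimizers lying in $G$, and together they cover $G$. Parts (i) and (ii) follow from Theorems 5 and 4. For (iii), restriction to a line shows that a cubic cannot have two strict local minimizers. □

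A scheme of degree $m\le k$ is also one of degree $k+1$, by Lemma 1, so (i) applies to it with $\beta=1$. The hypothesis in (ii) holds for all the schemes in Examples 1–3.

For ternary variables, Corollary 1 and the examples give the following bounds on the least number of branches, for large $n$.

| Degree $m$ | Lower bound | Upper bound |
|---|---|---|
| $2,3$ | $3^n$ | $3^n$ |
| $4$ | $e^{cn}$ | $O(n\,1.5^n)$ |
| $5$ | $e^{c\sqrt n}$, or $e^{\gamma n}$ for nondegenerate penalties | $O(n\,2^{n/2})$ |
| $\ge6$ | $1$ | $1$ |

Thus the $3^n$ copies used by the ternary construction of [15] can be reduced by an exponential factor in degrees 4 and 5. No penalty scheme reduces them to polynomially many.

## 6 Beyond penalty schemes

We now allow any deterministic algorithm that learns about an unknown non-empty compact set $D\subseteq B$ by minimizing polynomials over it. A *call of degree $m$ and accuracy $\eta$* submits $p\in\mathcal H_{n,m}$ with $|p|\le1$ on $B$. It receives a point $x\in D$ with $p(x)\le\min_Dp+\eta$. The task is to decide whether $D$ meets a given finite variety $V$.

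We use the standard resisting-oracle argument [13]. For $0<\rho\le1/2$, let $D_\rho$ be the set of points of $B$ at $\ell_\infty$-distance at least $\rho$ from $V$. Answer each call with an exact minimizer over $D_\rho$. This answer is also valid for $D_\rho\cup\{z\}$, $z\in V$, unless $z$ belongs to
$$Z(p)=\Big\{z\in V:\ p(z)<\min_{D_\rho}p-\eta\Big\}.$$
Hence the sets $Z(p)$ of the calls made by a correct algorithm must cover $V$.

### 6.1 The grid, with limited accuracy

**Theorem 9** *There are $C,c'>0$, depending only on $k$, with the following property. Let $0<\rho\le1/2$, and suppose $D$ is promised either to meet $G$ or to be at $\ell_\infty$-distance at least $\rho$ from it.*

*(i) If $\eta<c'\rho^2/n$, one call of degree $2k$ decides which case holds.*

*(ii) If $\eta\ge C\rho^3$, every deterministic algorithm needs at least $e^{\gamma n}$ calls of degree $2k-1$ in the worst case.*

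Both conditions on $\eta$ can be met at once when $\rho<c'/(Cn)$.

*Proof.* For (i), the polynomial $\sum_ig(x_i)^2$ vanishes on $G$, is $O(n)$ on $B$, and is at least a constant times $\rho^2$ on $D_\rho$. Submit it after normalization.

For (ii), take $z\in Z(p)$ and a non-zero $\tau\in\{0,\pm1\}^n$. Write $p(z+t\tau)=\sum_ja_jt^j$. This polynomial is bounded by 1 in absolute value on $[-1,1]$, so $\sum_j|a_j|\le C_1$ for a constant $C_1=C_1(k)$.

The points $z\pm\rho\tau$ lie in $D_\rho$, so $p(z\pm\rho\tau)-p(z)>\eta$. These two inequalities give $|a_1|\le C_1\rho$ and $a_2\rho^2>\eta-C_1\rho^4$. With $C=(2^d+1)C_1$ we obtain
$$|\partial_\tau p(z)|\le C_1\rho,\qquad\partial_\tau^2p(z)>2^{d+1}C_1\rho .$$

Suppose two cubes differing by $h\tau$ both lay in $Z(p)$. The left side of (1) would then exceed $2^{d+1}C_1\rho$, while the right side would be at most that number. So Lemma 3 applies with $r=n$, and $|Z(p)|\le e^{-\gamma n}k^n$. □

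### 6.2 A perturbed grid, with exact calls

For a generic perturbation of the equations of $G$, degree $2k-1$ is almost no better than enumeration, even with exact answers. The proof is a uniform position argument and uses two known facts.

First, the general system of $n$ equations of degree $k$ in $n$ unknowns has $k^n$ solutions, and its Galois group is the full symmetric group on them [6, 10]. Second, the vanishing orders of a non-zero polynomial of degree $m$ at the points of $G$ add up to at most $mk^{n-1}$ [5].

**Theorem 10** *Let $M=\binom{n+2k-1}{n}$. Arbitrarily close to $g(x_1),\dots,g(x_n)$ there are real polynomials $g_1,\dots,g_n$ of degree $k$ whose variety $V$ has the following property. One exact call of degree $2k$ decides whether $D$ meets $V$, but every deterministic algorithm needs at least $k^n/M$ exact calls of degree $2k-1$ in the worst case.*

*Proof.* The single call submits a multiple of $\sum_ig_i^2$.

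Choose the coefficients of the $g_i$ algebraically independent over $\mathbb Q$ and close to those of the $g(x_i)$. By the implicit function theorem, the $k^n$ solutions are real and close to the points of $G$. In particular, they lie in the interior of $B$.

Call a set $S$ *determining* if no non-zero $p\in\mathcal H_{n,2k-1}$ vanishes on $S$ together with its gradient. By the second fact, $G$ is determining. This is an open rank condition, so $V$ is determining too. Since $\dim\mathcal H_{n,2k-1}=M$, some subset of $V$ with at most $M$ points is determining. Field automorphisms preserve ranks, so by the first fact every $M$-point subset of $V$ is determining.

We claim that, for $\eta=0$ and small $\rho$, every $Z(p)$ has fewer than $M$ points. Otherwise there are a sequence $\rho_j\to0$, polynomials $p_j\in\mathcal H_{n,2k-1}$, and one $M$-point set $S\subseteq V$ on which $p_j<\min_{D_{\rho_j}}p_j$ for all $j$. Subtract these minima, normalize, and pass to a convergent subsequence. The limit is non-zero, non-negative on $B$, and zero on $S$. Its gradient then vanishes on $S$, a contradiction.

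Covering $V$ therefore takes at least $k^n/M$ calls. □

**Remark 1** Three questions remain open.

- We do not know whether Theorem 5 holds with $\beta=1$ when $m\ge k+2$.
- We have not proved Theorem 9(ii) for exact calls on the integer grid itself. Such calls can combine several polynomials with widely separated weights, and Corollary 1 does not cover these combinations.
- We have not determined the optimal exponential rate in Theorem 4. Example 3 shows that the bound there cannot in general be replaced by $(k-1)^n$.

## References

[1] T. Ananyan and M. Hochster, *Small subalgebras of polynomial rings and Stillman's conjecture*, J. Amer. Math. Soc., 33:291–309, 2020.

[2] E. Balas, S. Ceria and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0–1 programs*, Math. Program., 58:295–324, 1993.

[3] S. V. Chmutov, *Examples of projective surfaces with many singularities*, J. Algebraic Geom., 1:191–196, 1992.

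[4] M.-D. Choi, T.-Y. Lam and B. Reznick, *Real zeros of positive semidefinite forms I*, Math. Z., 171:1–26, 1980.

[5] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, *Extensions to the method of multiplicities, with applications to Kakeya sets and mergers*, SIAM J. Comput., 42:2305–2328, 2013.

[6] A. Esterov, *Galois theory for general systems of polynomial equations*, Compos. Math., 155:229–245, 2019.

[7] W. Fulton, *Intersection Theory*, second edition, Springer, 1998.

[8] H. Furstenberg and Y. Katznelson, *A density version of the Hales–Jewett theorem*, J. Anal. Math., 57:64–119, 1991.

[9] W. T. Gowers, *A new proof of Szemerédi's theorem*, Geom. Funct. Anal., 11:465–588, 2001.

[10] J. Harris, *Galois groups of enumerative problems*, Duke Math. J., 46:685–724, 1979.

[11] D. Kazhdan, A. Lampert and A. Polishchuk, *Schmidt rank and singularities*, arXiv:2104.10198.

[12] A. Morgan and A. Sommese, *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput., 24:101–113, 1987.

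[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] W. M. Schmidt, *The density of integer points on homogeneous varieties*, Acta Math., 154:243–296, 1985.

[15] L. F. Zuluaga, J. C. Vera and J. F. Peña, *Lift-and-project for 0–1 programming via algebraic geometry*, manuscript, Carnegie Mellon University, 2003.
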